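# Neighbors for Four by Three Matrices and the Frobenius Number of Four Integers in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Scarf's neighbors are the edges of a complex whose largest cells correspond to maximal lattice free bodies. For a four by three matrix of bit size φ, the number of cells can be exponential in φ.

This paper describes the whole complex of a rational four by three matrix, with ties broken lexicographically. Apart from a planar part given by continued fractions, it consists of a bounded number of families, each indexed by the lattice points of a polygon.

It follows that the Frobenius number of four integers can be computed, in the worst case, with O(φ) arithmetic operations, or with φ(log φ)^{O(1)} bit operations. The number of nonrepresentable integers takes O(φ) arithmetic operations. After O(φ) operations of preprocessing, lexicographic optimality in the associated integer programs can be tested for any right-hand side with O(log φ) operations.

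## 1 Introduction

Scarf [1981] attached a finite set of integer vectors, the neighbors, to a matrix A whose rows are the constraints and the objective of an integer program. In the absence of ties, a feasible point that no neighbor improves is optimal, whatever the right-hand side. The neighbors are the edges of a simplicial complex. Its largest cells correspond to the maximal bodies {x : Ax ≤ b} without interior integer points [Bárány, Howe and Scarf 1994]. To use this theory, one must be able to find the complex and to search it quickly.

For three by two matrices the Euclidean algorithm does this. The best known application is to the Frobenius problem, which asks for the largest integer that is not a nonnegative integer combination of given coprime positive integers. For n + 1 integers, this amounts to finding the largest lattice free body of an n + 1 by n matrix [Kannan 1992; Scarf and Shallcross 1993]. For three integers, Rødseth [1978] gave a continued fraction formula, and Greenberg [1988] and Davison [1994] gave algorithms whose number of arithmetic steps is linear in the input size φ.

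The next case behaves differently. The examples of Bresinsky [1975] show that a four by three matrix can have exponentially many neighbors. Scarf [1985] proved that in general position they lie on three parallel planes. Shallcross [1989] located them on the boundaries of certain integer hulls, and so described them by O(φ²) polygons. His description does not say how the neighbors fit together into maximal bodies.

The methods of Kannan [1992], Barvinok and Woods [2003], and Eisenbrand and Shmonin [2008] solve the Frobenius problem in polynomial time for any fixed number of integers, by dividing it into a large polynomial number of subproblems. The methods of Einstein, Lichtblau, Strzebonski and Wagon [2007] and Roune [2008] are fast in practice. Chomicz [2026] has recently studied four generators by geometric means. To our knowledge, no worst-case bound comparable to the one for three integers has been known for four.

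We show that the four by three case can also be handled at the cost of the Euclidean algorithm.

* Up to translation, the large cells form a bounded number of families, each indexed by the lattice points of a polygon. The small cells lie in parallel planes and come from continued fractions (Theorem 5). Ties, if there are any, are broken lexicographically.
* The Frobenius number of four integers can be found with O(φ) arithmetic operations, or with φ(log φ)^{O(1)} bit operations. The same holds for the diameter of a triple loop network (Theorem 11). The double loop case is due to Cheng and Hwang [1988].
* The nonrepresentable nonnegative integers can be counted with O(φ) arithmetic operations (Theorem 12).
* Once A has been processed, testing a feasible point for lexicographic optimality takes O(log φ) arithmetic operations (Theorem 13).

The proof starts from Shallcross's theorem. We arrange the neighbors in six staircases, whose consecutive corners give the triangles of the complex. Among the large corners, the difference between one corner and the next takes only a bounded number of values. Every large cell is therefore determined by a few fixed vectors and one variable edge.

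## 2 Generalities

Let A be a rational four by three matrix of rank three and bit size φ, with πA = 0 for some positive π. After scaling the rows we may assume that they sum to zero. Then Λ = A**Z**³ is a lattice in

$$H=\{x\in\mathbf R^4 : x_1+x_2+x_3+x_4=0\}.$$

Subscripts denote coordinates in **R**⁴. A *bounded* number is one bounded by an absolute constant. Arithmetic operations include comparison and integer division, and act on numbers whose length is linear in that of the input.

**Define:** A *body* is a tetrahedron {x ∈ H : x ≤ b}. Its *size* is b₁ + b₂ + b₃ + b₄. It is *free* if no lattice point satisfies x < b. For a finite nonempty X ⊂ Λ, let B(X) be the smallest body containing X, and let σ(X) be its size. We call X a *cell* if B(X) is free. A nonzero lattice vector h is a *neighbor* if {0, h} is a cell. The size of h is σ({0, h}), and a lattice point interior to B({0, h}) *dominates* h.

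For a nonzero linear function f that is integral on Λ, let w(f) be the length of its range on a body of size one. Choose d to minimize w, and scale A so that w(d) = 1. We call d(x) the *level* of x.

By the flatness theorem (see [Kannan and Lovász 1988]), there is a constant ω bounding the lattice width of every convex body in dimension two or three with no interior lattice point. All our bodies are homothetic, and one of size one fits between consecutive levels. Hence the largest size μ of a free body satisfies

$$1\le\mu\le\omega. \tag{1}$$

We say that A is in *general position* if no nonzero lattice vector with all |xᵢ| ≤ 10ω has a zero coordinate.

Ties can be removed by the usual perturbation. Let A be integral, with rows aⁱ that sum to zero. For i = 1, 2, 3, order **Z**³ by aⁱx and break ties lexicographically. For i = 4, break ties by the reverse of the lexicographic order. Call X ⊂ **Z**³ a *lexicographic cell* if no integer point lies strictly below the maximum of X in each of the four orders. Put η = (ε, ε², ε³). Form A_ε by adding η to each of the first three rows and −3η to the fourth.

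**Proposition 1** *Let ε = 2^{−Cφ}, where C is a sufficiently large constant. Then A_ε is in general position, and its cells, regarded as subsets of **Z**³, are the lexicographic cells of A. Before rescaling, the largest sizes of free bodies for A and A_ε differ by less than 1/2.*

Proof: The set {x ∈ **R**³ : aⁱx ≤ 1/4 for all i} lies between balls about the origin of radii 2^{−O(φ)} and 2^{O(φ)}. The corresponding set for A_ε lies between its dilates by the factors 1 ± ε2^{O(φ)}. Thus the two largest sizes are at most 2^{O(φ)} and agree up to such a factor. This proves the last claim.

It also follows that, for some R = 2^{O(φ)} independent of C, only integer vectors with entries at most R occur in the definition of general position, or as differences within the body of a cell of either kind. If ε ≤ 1/(100R), the perturbation changes each row value on such a vector by less than 1/2. It also resolves each tie by the stated rule. □

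Call an integer program *basic* if it has a bounded number of variables and constraints, its coefficients have O(φ) bits, and its feasible region is a polytope. Strict inequalities are allowed, since denominators can be cleared.

**Proposition 2** *A basic program can be solved with O(φ) arithmetic operations. It can also be solved with φ(log φ)^{O(1)} bit operations.*

Proof: The first statement is a theorem of Eisenbrand [2003]. For the second we use a simple variant of his approach.

In fixed dimension, a lattice basis can be reduced with φ(log φ)^{O(1)} bit operations [Eisenbrand and Rote 2001]. On a basic program, the algorithm of Lenstra [1983] uses a bounded number of basis reductions, extended gcd computations and arithmetic operations. So feasibility can be decided within the stated bound.

To minimize an integral objective cx over a polytope P, let y solve the linear program, and put P_t = {x ∈ P : cx ≤ cy + t}. A binary search over O(φ) exponents finds the least t among 1, 2, 4, … for which P_t contains an integer point. This takes O(log φ) feasibility tests.

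If t = 1, the optimum lies on one of two hyperplanes. Otherwise P_{t/2} has no integer point, and P_t ⊂ y + 2(P_{t/2} − y). Then P_t has bounded lattice width, and a basis reduction gives a bounded number of hyperplanes covering its integer points. In either case we finish by induction on the dimension. □

The function d is found by a bounded number of basic programs. From here to the end of Section 3, A is in general position.

Let hⁱ minimize xᵢ among the lattice vectors whose only positive coordinate is xᵢ, and let cᵢ be the minimum. Nothing dominates hⁱ, so cᵢ ≤ ω. By general position hⁱ is unique, and it is the only neighbor with this sign pattern. The *box* is the set where |xᵢ| < cᵢ for all i. A nonzero lattice vector in the box has two positive and two negative coordinates.

For {i, j, k, l} = {1, 2, 3, 4}, let K = K_{ij} be the cone in H where xᵢ, xⱼ > 0 and x_k, x_l < 0. Let KI be the convex hull of K ∩ Λ. In general position, Theorem 4 of [Shallcross 1989] reads as follows.

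**Theorem 3** (Shallcross) *A lattice point of K is a neighbor if and only if it lies in the box and on the boundary of KI.*

We use two related facts. The first comes from Shallcross's proof.

* A lattice point p in K and in the box that is not a neighbor is a sum of two lattice points of K. Indeed, let y dominate p. If yᵢ ≤ 0, then cⱼ ≤ yⱼ < pⱼ, which is impossible, and similarly for yⱼ. So y ∈ K. Since y − p dominates −p, the same argument gives p − y ∈ K.
* If a line contains three neighbors in K, then all its lattice points in K and in the box are neighbors. This holds because a plane supporting KI at the middle one of the three contains the line.

**Define:** The *corners* of the *staircase* (i, j) are the neighbors with x_k, x_l < 0, in order of increasing xᵢ. They are hʲ, then the neighbors in K_{ij}, then hⁱ. Along this order xⱼ decreases. The difference between a corner and the one before it is a *gap*.

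Passing from a vector to one that dominates it decreases the size, so repeated domination ends at a neighbor. In particular, for each lattice point x with x_k, x_l < 0 there is a corner p with

$$p_i\le\max(x_i,0),\qquad p_j\le\max(x_j,0). \tag{2}$$

In a cell, each coordinate is maximized at exactly one point, and each point maximizes some coordinate. So a cell has at most four points. We call cells with three points *triangles* and cells with four points *quadruples*.

**Proposition 4** *(a) Up to translation, the triangles are the sets {0, p, q} with p, q consecutive corners of one of the six staircases.*

*(b) Let Q = {v¹, v², v³, v⁴} ⊂ Λ, where vⁱ is the unique maximizer of coordinate i in Q. Fix m. Then Q is a cell if and only if the three triples containing vᵐ are cells and vᵐ − hᵐ is not interior to B(Q).*

Proof: (a) One point of a triangle maximizes two coordinates k and l. Move it to the origin. The other two points are then corners, say p before q. The interior of B({0, p, q}) is given by xᵢ < qᵢ, xⱼ < pⱼ, x_k < 0, x_l < 0. By (2), it contains a lattice point exactly when some corner lies between p and q.

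(b) The conditions are clearly necessary. For sufficiency, take vᵐ = 0 and suppose B(Q) has an interior lattice point. By repeated domination it has one, x, that is a neighbor.

For i ≠ m, deleting vⁱ from Q changes only the ith bound of the body, and that bound remains nonnegative. The smaller body is free, so xᵢ ≥ 0. Thus x_m is the only negative coordinate of x. Hence x = −hᵐ, which was excluded. □

## 3 The four by three case

In what follows, a polygon may be a segment or a point.

**Theorem 5** *Let A be in general position, scaled so that w(d) = 1. Its cells are listed up to translation, each exactly once, by the following families.*

*(a) The cells of size at least one form a bounded number of families X ∪ (p + Y). Here X and Y are fixed, and p runs over the lattice points of a polygon with a bounded number of sides. These families can be found with a bounded number of basic programs and arithmetic operations.*

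*(b) The cells of size less than one form O(φ) families. In each of these, the points are affine functions of one integer running over an interval. These families can be found with O(φ) arithmetic operations.*

*Within a family, each coordinate is always maximized by the same member of the cell. In particular, the size is an affine function of the parameter.*

The proof rests on five lemmas.

**Lemma 6** *One of the following holds, and a bounded number of basic programs identifies one that does.*

*(i) The neighbors lie on a bounded number of parallel lines.*

*(ii) Every neighbor has level −1, 0 or 1.*

Proof: Test whether some integral linear function f, independent of d, has w(f) ≤ 4ω + 5. If so, both d and f are bounded on the neighbors by (1), and (i) holds. If not, we show that μ < 2, which gives (ii).

Suppose B is a free body of size two. Let y⁺ and y⁻ maximize and minimize d on B. Some integer level differs from both d(y⁺) and d(y⁻) by at least 1/2 and lies between them. The section of B at this level has no interior lattice point. So some integral f, independent of d, varies by at most ω on the section. By adding an integer multiple of d, we arrange that |f(y⁺) − f(y⁻)| ≤ 1.

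The segment from y⁻ to y⁺ meets the section. Hence, on the section, f is within ω + 1 of both f(y⁻) and f(y⁺). If x ∈ B lies above the section, the segment from y⁻ to x meets the section at least a quarter of the way along. Thus |f(x) − f(y⁻)| ≤ 4(ω + 1). Below the section the same holds with y⁺.

So f varies by at most 8ω + 9 on B, and w(f) ≤ 4ω + 5. This contradicts the outcome of the test. □

Alternative (ii) is the conclusion of Scarf's theorem [1985], for the particular function d. We will not need that theorem. From now on, "case (i)" and "case (ii)" refer to the outcome of the test.

**Lemma 7** *Let X be the set of neighbors in K_{ij} with t < xᵢ ≤ 2t. Every lattice point in the convex hull of X belongs to X.*

Proof: Such a point r lies in K and in the box, and t < rᵢ ≤ 2t. If r is not a neighbor, then r = y + z with y, z ∈ K ∩ Λ. We may assume yᵢ ≤ t. Some p ∈ X has pⱼ ≥ rⱼ > yⱼ, and pᵢ > t ≥ yᵢ. Then y dominates p, a contradiction. □

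Call a staircase *polygonal* if we are in case (ii) and its cone K does not meet level zero. Then d has constant sign on K. Replacing d by −d for this staircase if necessary, take the sign to be positive. By Theorem 3, the set N of neighbors in K consists of all lattice points of level one in K and in the box.

The next lemma is an analogue of the three gap theorem [Slater 1967]. To state it, take (i, j) = (1, 2). Call a nonzero lattice vector *short* if it has level zero and lies in the box. A short vector is not in K or −K. So a short vector with x₁ > 0 has sign pattern (+, −, +, −) or (+, −, −, +). Let u and v be the short vectors of these two patterns with the least x₁, when they exist.

**Lemma 8** *In a polygonal staircase, every gap between two points of N is u, v or u + v.*

Proof: The difference of two distinct points of N is short. So is the difference of two distinct short vectors with the same sign pattern.

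Let p and q = p + g be consecutive in N. By symmetry assume that g has the pattern of u, and suppose g ≠ u. Then g − u is short with positive first coordinate, so its second coordinate is negative. Hence r = p + u satisfies

$$p_1<r_1<q_1,\qquad q_2<r_2<p_2,\qquad r_4<0.$$

Since B({0, p, q}) is free, r₃ ≥ 0. Thus the only positive coordinate of −r is the fourth, and r₄ ≤ −c₄.

Also (g − u)₃ = q₃ − r₃ < 0. So g − u has the second pattern, and v exists. The vector g − u − v is either zero, or short with positive first and negative second coordinate. It follows that r′ = p + v satisfies

$$p_1<r'_1<q_1,\qquad q_2<r'_2<p_2,\qquad r'_3<0.$$

As before, r′₄ ≥ 0, and therefore r′₃ ≤ −c₃.

Now s = p + u + v has

$$s_3=r'_3+u_3<0,\qquad s_4=r_4+v_4<0,\qquad s_2<p_2,\qquad s_1\le q_1.$$

It cannot be interior to B({0, p, q}), so s₁ = q₁. Hence g = u + v. □

Call a corner of the staircase (i, j) *outer* if xᵢ ≥ 1/4 or xⱼ ≥ 1/4.

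**Lemma 9** *In a staircase that is not polygonal, the outer corners lie on a bounded number of lines. The gaps adjacent to outer corners take a bounded number of values.*

Proof: Take (i, j) = (1, 2). In case (i) the first claim is immediate.

In case (ii), the open cone K meets level zero. It therefore contains lattice points of arbitrarily large positive and negative level, so

$$\text{no plane of constant level supports } KI. \tag{3}$$

An outer corner in K has x₁ or x₂ between 1/4 and ω. A bounded number of the sets X of Lemma 7 therefore cover these corners.

Consider the convex hull of the points of one such X at one level. If this polygon were two-dimensional with an interior lattice point, that point would be a neighbor by Lemma 7. A plane supporting KI there would have constant level, contrary to (3). A convex lattice polygon with five or more vertices has an interior lattice point. So the points of X at this level lie on at most four lines. This proves the first claim.

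For the gaps, we may ignore any line that contains only a bounded number of neighbors in K. The remaining lines are all parallel in case (i), and each has constant level in case (ii). On each of them, the neighbors in K are consecutive lattice points. Orient its primitive direction so that the first coordinate is positive and the second negative.

Suppose consecutive corners p and q lie on the same line, or on parallel lines, with direction e. Unless p is the last corner on its line, p + e is a corner, and so 0 < q₁ − p₁ ≤ e₁. The two lines determine q − p modulo e. They therefore determine the gap.

It remains to consider, in case (ii), two lines with independent directions e and e′. Ignore their common point, if there is one. It suffices to show that there cannot be twelve corners z¹, …, z¹² in K, in staircase order, that lie alternately on the two lines.

If there were, then

$$z^6_1>(z^3_1-z^1_1)+(z^6_1-z^4_1)\ge e_1+e'_1,$$

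$$z^6_2>(z^6_2-z^8_2)+(z^9_2-z^{11}_2)\ge|e_2|+|e'_2|.$$

The same bounds hold for z⁷. None of the vectors ±e ± e′ can have both its third and fourth coordinates negative, since it would dominate z⁶. After exchanging the lines if necessary, it follows that |e₃| ≤ |e′₃| and |e₄| ≤ |e′₄|.

Let z be whichever of z⁶ and z⁷ lies on the line with direction e′. Then z ± e′ ∈ K. The inequalities above now give z ± e ∈ K as well. A plane supporting KI at z must contain both directions e and e′, and so it has constant level. This contradicts (3). □

**Define:** A set is *elementary* if it consists of the lattice points with |d(x)| ≤ ω that satisfy a Boolean combination of a bounded number of linear inequalities, with coefficients of O(φ) bits.

Cutting each level by these inequalities partitions an elementary set into the lattice points of a bounded number of polygons, each with a bounded number of sides.

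We now single out certain intervals of the staircases, which we call *runs*. A polygonal staircase is a single run. Any other staircase has up to two runs:

* the corners with xᵢ ≥ 1/4, if there are any, together with the corner just before them;
* the corners with xⱼ ≥ 1/4, if there are any, together with the corner just after them.

Let G be the set of all gaps within runs. By Lemmas 8 and 9, G has a bounded number of elements.

**Lemma 10** *Every run is elementary. A bounded number of basic programs gives descriptions of the runs, and a set with a bounded number of elements that contains G.*

Proof: The vectors hⁱ are solutions of basic programs. For a polygonal staircase, so are u, v, and the first and last points of N. Together with Lemma 8, this settles that case.

Otherwise, by symmetry, consider the run of corners with xᵢ ≥ 1/4, where cᵢ ≥ 1/4. By (2), its first point p⁰ minimizes xⱼ among lattice points with x_k, x_l < 0 and xᵢ < 1/4. Its last point is hⁱ.

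To find the points in between, keep a list of known corners, initially empty, stored as arithmetic progressions. Minimize xᵢ + xⱼ over the lattice points x ∈ K such that xⱼ < p⁰ⱼ, xᵢ < cᵢ, and no known corner p has both pᵢ ≤ xᵢ and pⱼ ≤ xⱼ.

For a progression a + ne with 0 ≤ n ≤ M and eᵢ > 0 > eⱼ, the last condition says that one of the following holds:

* xᵢ < aᵢ;
* xⱼ < (a + Me)ⱼ;
* xᵢ < (a + (n+1)e)ᵢ and xⱼ < (a + ne)ⱼ for some integer n with 0 ≤ n < M.

While the list has a bounded number of progressions, the search is thus a bounded number of basic programs. By (2), an optimal solution is a new corner of the run. If there is no solution, the list is complete.

Whenever three of the corners found are collinear, add all lattice points of their line that lie in K and in the box and satisfy xᵢ ≥ 1/4. These are all corners of the run. Each line in Lemma 9 accounts for at most three successful searches. So the process ends after a bounded number of steps.

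The gaps are found in the same way. Two points p, q of the run with pᵢ < qᵢ are consecutive exactly when no progression has an ith coordinate strictly between pᵢ and qᵢ. For each progression, this means that it lies to one side of the interval or that one of its steps spans the interval. This again takes one extra integer variable per progression. We search repeatedly for a consecutive pair whose difference has not yet been recorded. By Lemma 9, a bounded number of searches suffices. □

We enlarge G to the set just computed.

**Proof of Theorem 5(a):** Up to sign, a neighbor of size at least one is some hⁱ or an outer corner in K₁₂, K₁₃ or K₁₄. By Lemma 10 these form elementary sets.

A triangle {0, p, q} from the staircase (i, j) has size qᵢ + pⱼ. If this is at least 1/2, then p and q lie in a common run, and g = q − p ∈ G. Conversely, let p and p + g lie in a run, with gᵢ > 0. They are consecutive exactly when there is no g′ ∈ G with 0 < g′ᵢ < gᵢ and p + g′ in the run. So for each staircase and each g, the points p giving triangles of size at least 1/2 form an elementary set.

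Now let Q be a quadruple of size at least one. Any two of its triangles T and T′ share a point and cover Q. Moving the shared point to the origin shows that σ(Q) ≤ σ(T) + σ(T′). So at most one triangle of Q has size less than 1/2. Hence some point vᵐ of Q lies in three triangles of size at least 1/2.

Each of these three triangles has an edge in ±G, and no edge belongs to all three. So Q has two distinct edges in ±G. According as these edges are disjoint or not, Q is a translate of

$$\{0,\ g,\ p,\ p+g'\}\quad\text{or}\quad\{0,\ g,\ g',\ p\},\qquad g,g'\in\pm G. \tag{4}$$

Here p is a neighbor, so |d(p)| ≤ ω.

Fix the form in (4), the vectors g and g′, the assignment of the four coordinates to their maximizers, and the index m. There are a bounded number of choices. Every difference of two points in (4) is a constant or has the form ±p + constant. So each of the following is an elementary condition on p:

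* the maximizers are as assigned, and the size is at least one;
* the three triples containing vᵐ are triangles of size at least 1/2;
* vᵐ − hᵐ is not interior to B(Q).

By Proposition 4(b), these conditions imply that Q is a cell. We have shown that every quadruple of size at least one arises in this way.

Finally we remove repetitions. In any family, p is the difference between the maximizers of two specified coordinates, so different values of p give different cells up to translation. If a cell with parameter p also belongs to another family, its parameter there is a constant or ±p + constant. Membership in an earlier family is therefore an elementary condition, and we exclude it. Splitting the resulting sets into polygons completes the proof. □

**Proof of Theorem 5(b):** This part is essentially the four by two theory of Scarf [1981]. A body of size less than one meets at most one integer level. So a neighbor of size less than one has level zero.

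Suppose K meets level zero, and let P be the convex hull of its lattice points at that level. Let p be one of these points, in the box and of size less than one. If p is interior to P, it is interior to KI by the argument for (3), and is not a neighbor. Conversely, if p is not a neighbor, it is a sum of two lattice points of K. These have smaller size, hence level zero. The recession cone of P is the closure of the level zero section of K, so their sum is interior to P.

Thus the neighbors in K of size less than one are the lattice points on the boundary of P that satisfy the box and size conditions. The polygon P is the integer hull of a planar angle. It has O(φ) edges, which continued fractions produce in O(φ) operations [Harvey 1999]. Each edge contributes one progression.

Along the boundary of P, each of xᵢ and xⱼ first decreases and then increases. A lattice point outside the arc between their two minima is dominated by a point nearer that arc. So the neighbors lie on this arc, and the progressions come in staircase order. Add hⁱ and hʲ if their sizes are less than one. The consecutive pairs p, q in this list with qᵢ + pⱼ < 1 give the triangles of size less than one, in O(φ) families.

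By general position, the convex hull of a cell contains no lattice points besides its vertices. So a triangle is half of a fundamental parallelogram of its plane, and a planar quadruple is a fundamental parallelogram.

Conversely, take a fundamental parallelogram of size less than one whose four points are the unique maximizers of the four coordinates. Identify it with {0, 1}² in its plane. If a lattice point x of the plane is interior to its body, so is the midpoint of x and the vertex congruent to x modulo two. This midpoint is ⌈x/2⌉, taken coordinatewise. Repeating the step eventually reaches a vertex, which is not interior. Hence the parallelogram is a cell.

So each quadruple of size less than one is obtained exactly once as follows. Take a triangle of size less than one and complete it to a parallelogram in one of three ways. Require that the new point maximize the fourth coordinate, that the old points each maximize one of the others, and that the size be less than one. For each assignment of maximizers, these linear conditions select a subinterval of each family of triangles. □

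## 4 The Frobenius problem and the test of optimality

Let a₁, …, a₄ be positive integers with greatest common divisor one. Let S be the set of their nonnegative integer combinations, and let F be the largest integer not in S.

A *triple loop network* is a strongly connected directed graph on **Z**/M**Z** with arcs from x to x + s₁, x + s₂ and x + s₃. In each problem, φ denotes the bit size of the input.

**Theorem 11** *The Frobenius number of four integers, and the diameter of a triple loop network, can be computed with O(φ) arithmetic operations. They can also be computed with φ(log φ)^{O(1)} bit operations.*

Proof: First let A be any integral four by three matrix of rank three whose rows sum to zero. The largest size of a free body for A is an integer, because rounding b upward adds no interior lattice point. By Proposition 1, it suffices to find the largest size for A_ε and round.

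A largest free body has a lattice point in the relative interior of each facet, since otherwise that facet could be moved outward. So for A_ε it is B(Q) for a quadruple Q. By (1), Q belongs to one of the families of Theorem 5(a). Maximizing the size over one family is a basic program. A bounded number of basic programs therefore gives the answer, and Proposition 2 gives both bounds.

For the Frobenius problem we use the reduction of Kannan and of Scarf and Shallcross. Put

$$L=\{z\in\mathbf Z^4: a\cdot z=0\},\qquad \Lambda=\{(a_1z_1,\dots,a_4z_4): z\in L\}.$$

A basis with O(φ) bits is found by a bounded number of extended gcd computations. We need only consider bodies with bᵢ = aᵢ(yᵢ + 1), where y is integral. Such a body is free exactly when no z ∈ L satisfies z ≤ y, that is, when a·y ∉ S. Its size is a·y + Σaᵢ. So the largest size is F + Σaᵢ.

For a network of diameter D, take

$$\Lambda=\{x\in H\cap\mathbf Z^4: s_1x_1+s_2x_2+s_3x_3\equiv0 \pmod M\}.$$

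The body with bᵢ = yᵢ + 1 is free exactly when the vertex s₁y₁ + s₂y₂ +s₃y₃ has distance greater than y₁ + y₂ + y₃ + y₄ from zero. So the largest size is D + 3. □

**Theorem 12** *The number γ of nonnegative integers not in S can be computed with O(φ) arithmetic operations.*

Proof: Regard the lexicographic cells as subsets of L. Let σ₀(X) = a·max X be the size of X before perturbation and rescaling, where the maximum is taken coordinatewise. We use the identity

$$\prod_{i=1}^4(1-t^{a_i})\sum_{s\in S}t^s=\sum_X(-1)^{|X|-1}t^{\sigma_0(X)}, \tag{5}$$

where X runs over the cells up to translation. It is due to Bayer and Sturmfels [1998] and Scarf and Woods [2006]. We check it for our rule of breaking ties.

For y ∈ **Z**⁴, let Z(y) = {z ∈ L : z ≤ y}. The sum of (−1)^{|X|−1} over the nonempty subsets X of Z(y) is one if a·y ∈ S, and zero otherwise. If X is not a cell, take the first lattice point that is strictly below its four maxima. That point belongs to Z(y), and inserting it in X or deleting it leaves the maxima unchanged. So the subsets that are not cells cancel in pairs. Multiplying by t^{a·y} and summing over y modulo L gives (5).

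Now put t = e^τ. We have

$$\sum_{s\in S}t^s=-\frac1\tau+\frac12-\gamma+O(\tau).$$

Comparing the coefficients of τ⁴ in (5) gives

$$\gamma=\frac{1-a_1-a_2-a_3-a_4}{2}-\frac{1}{24\,a_1a_2a_3a_4}\sum_X(-1)^{|X|-1}\sigma_0(X)^4. \tag{6}$$

Apply Theorem 5 to A_ε. A point that maximizes a perturbed coordinate in a cell also maximizes the original coordinate. So σ₀ is affine on each family. Each of the O(φ) families of part (b) contributes the sum of a quartic polynomial over an interval, which takes a bounded number of operations.

Each family of part (a) contributes the sum of a quartic over the lattice points of a polygon. This takes O(φ) operations by the standard Euclidean recursion. One cuts the polygon into trapezoids, reduces the slope of a bounding line modulo one by a shear, exchanges the two axes, and repeats. Each step transforms the moments of degree at most four using a bounded number of operations. □

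We return to the question of recognizing an optimum. Let A be integral, of rank three, with πA = 0 for some positive π. For integral b, consider

$$\min\ a^4x\quad\text{subject to}\quad a^ix\le b_i\ \ (i=1,2,3),\qquad x\in\mathbf Z^3. \tag{7}$$

Ties in the objective are broken as in Section 2.

**Theorem 13** *After O(φ) arithmetic operations depending only on A, one can decide for any b whether a given feasible point of (7) is the lexicographic optimum, using O(log φ) arithmetic operations. If it is not, the test produces an improving neighbor.*

Proof: Scale the rows to be integral with sum zero, and let z be feasible. If a step from z is feasible and improving, so is any vector that dominates it for A_ε. We therefore need only look for an improving neighbor.

Put sᵢ = bᵢ − aⁱz + 1/2. In the coordinates given by A_ε, we seek a neighbor x with x₄ < 0 and xᵢ ≤ sᵢ for i = 1, 2, 3. It must be −h⁴, or a corner of one of the staircases (1, 2), (1, 3), (2, 3). For the staircase (i, j), it suffices to find the last corner with xᵢ ≤ sᵢ and check its jth coordinate.

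In a staircase that is not polygonal, the outer corners form a bounded number of progressions, each searched by one division. The other corners have size less than one. They belong to the sorted list of O(φ) progressions from Theorem 5(b), where binary search takes O(log φ) operations.

In a polygonal staircase, use the notation of Lemma 8. If u or v does not exist, N is a progression. Otherwise u − v is not in the box, since it or its negative would then contradict the minimality of u or v. Its first two coordinates do satisfy the box bounds. So, after exchanging the names u and v if necessary, |v_m| ≥ c_m/2 for some m ∈ {3, 4}. Put ρ = −u_m/v_m, so that 0 < ρ < 2.

Let p⁰ be the first point of N. By Lemma 8, every point of N is p⁰ + αu + βv with integers α and β. Since |αu_m + βv_m| < c_m, we have |β − ρα| < 2.

We may assume that s₁ lies between the first coordinates of the first and last points of N. The required corner p then satisfies 0 ≤ s₁ − p₁ < u₁ + v₁. Hence

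$$\bigl|\beta(u_1+\rho v_1)-\rho(s_1-p^0_1)\bigr|\le 2u_1+\rho(u_1+v_1)\le4(u_1+\rho v_1).$$

This leaves at most nine values of β. Each determines a line, on which the best point of N is found with a bounded number of operations. □

## 5 Conclusion

The complex of a four by three matrix consists of a planar continued fraction part and a bounded number of polygonal families. The largest lattice free body always belongs to one of the latter. As with three integers, the Frobenius problem for four integers thus takes a linear number of arithmetic operations.

The constants are absolute, but we have made no attempt to keep them small, and we make no claim about running times in practice. The argument uses the fact that every neighbor other than the ±hⁱ has two coordinates of each sign. We do not know whether the Frobenius number of five integers can be computed in nearly linear time.
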